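# Sequencing Stochastic Jobs with Few Samples and Rare Interruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the expected total weighted completion time on a single machine when processing times are independent, their distributions are unknown, and the scheduler sees $k$ samples per job. Processing times are only assumed to be positive with finite means. The benchmark is the optimal non-preemptive policy for known distributions. Without interruptions, no number of samples gives a bounded performance guarantee. We determine what is possible if each job may be interrupted with probability at most $\delta$. A guarantee independent of the number of jobs exists if and only if $\delta\ge 1/(k+1)$. In that range, the best guarantee is $1+\Theta(1/\sqrt{k}+1/(k\delta))$ if interrupted jobs can be resumed, and $1+\Theta(1/\log(2+k\delta))$ if they must be restarted from scratch. With a single sample, $\delta=1/2$ and resumable jobs, a simple rule achieves $11/6$, below the factor $2$ that is optimal without samples.

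## 1 Introduction, Motivation, and Model

Smith's rule [19] minimizes the total weighted completion time $\sum_j w_jC_j$ on a single machine by sequencing jobs in non-increasing order of weight over processing time. For independent random processing times $P_j$, Rothkopf [14] showed that the rule WSEPT, which uses the ratios $w_j/\mathbb E[P_j]$, is an optimal non-preemptive policy. Like most approximation results that build on it, e.g. [9], this theorem takes the expected processing times as input.

Te Rietmole and Uetz [13] asked how much of this optimality survives if the scheduler has just one sample of each processing time. They showed that following the samples is at least as good as a random sequence for three classes of distributions, and that in general it can be arbitrarily bad. The obstacle is a job that is almost always short but occasionally enormous. Its samples look harmless, so it is started early, and it may then block all other jobs. They left open the cases of more samples, other distributions and other benchmarks, and pointed out that more samples alone do not remove this obstacle.

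In practice such a job is handled by a timeout. This paper determines how many samples, and how frequent timeouts, are needed to recover Rothkopf's optimum for *arbitrary* distributions of positive processing times with finite means. The scheduler gets $k$ samples per job and may interrupt each job with probability at most $\delta$. We consider both jobs that can be resumed and non-preemptive jobs that can only be killed and restarted. The best possible guarantees relative to WSEPT are as follows, where all hidden constants are absolute.

| Interrupted jobs are | $\delta<\frac1{k+1}$ | $\delta\ge\frac1{k+1}$ |
|---|---|---|
| resumed | unbounded | $1+\Theta\big(\frac1{\sqrt k}+\frac1{k\delta}\big)$ |
| restarted | unbounded | $1+\Theta\big(\frac1{\log(2+k\delta)}\big)$ |

So with resumption, $\Theta(1/\varepsilon^2)$ samples per job are necessary and sufficient for a guarantee of $1+\varepsilon$, and each job can be left uninterrupted with probability $1-O(\varepsilon)$. The number of samples depends neither on the number of jobs nor on the tails, although the means used by WSEPT cannot be estimated in this generality [1]. With restarts, the required number of samples is $2^{\Theta(1/\varepsilon)}$. For a single sample, $\delta=1/2$ and resumption, we prove a guarantee of $11/6$.

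The question is in the spirit of prophet inequalities from samples [15], which also hold for all distributions. Its counterpart without samples is non-clairvoyant scheduling. There, weighted Round Robin achieves the optimal factor $2$ when jobs can be resumed [11, 6]. For the restart model of Shmoys, Wein and Williamson [18], Jäger et al. [5] achieve $3.032$ with randomized geometric timeouts. These algorithms may interrupt every job. Learning augmented algorithms beat the factor $2$ when predictions are accurate [12], and can also keep the number of preemptions small [2]. Cosson et al. [3] beat it using a signal emitted at a uniformly random point of each job.

There is also work on learning the optimal preemptive policy, the Gittins index policy [17]. Moseley et al. [10] make it robust when predicted distributions are multiplicatively close to the true ones along the entire tail, a property that finitely many samples cannot ensure. Gast et al. [4] learn it for an M/G/1 queue with one common distribution, and Merlis et al. [8] learn exponentially distributed job types. We are not aware of an earlier guarantee below $2$ that holds for all distributions and uses a bounded number of samples per job.

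Our upper bounds rest on a reduction to two inequalities about a single job (Section 3). To satisfy them, the algorithm for resumable jobs does not need an accurate estimate of the mean. It only needs a number in a certain interval. A rare, well placed interruption makes this interval wide precisely when the variance is large.

## 2 Preliminaries: Scheduling by Samples with Interruptions

An instance $I$ has $n$ jobs, all available at time $0$, with weights $w_j>0$ and independent processing times $P_j>0$ of finite mean. An algorithm sees the weights and $k\ge1$ samples of each $P_j$, independent of each other and of the actual processing times. It learns an actual processing time only when the job completes. Algorithms may be adaptive and randomized. We write $\mathrm{cost}_I(\Pi)=\mathbb E[\sum_jw_jC_j]$, with the expectation taken over samples, processing times and coin flips.

Let $X_j:=P_j/w_j$ and $\mu_j:=\mathbb E[X_j]$. The expected cost of WSEPT is

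$$L_I=\sum_j w_j^2\mu_j+\sum_{i<j}w_iw_j\min\{\mu_i,\mu_j\}.\tag{1}$$

In the *resume model*, jobs can be preempted without loss, and the machine can be shared as in Round Robin. In the *restart model*, the machine runs one attempt at a time. An attempt can be killed, in which case its work is lost and the job still needs the same time $P_j$. In both models, job $j$ is *interrupted* if $C_j$ exceeds its first start time by more than $P_j$.

**Definition 2.1.** Consider the algorithms with $k$ samples per job that, on every instance, interrupt each job with probability at most $\delta$. Let $\alpha_{\rm resume}(k,\delta)$ and $\alpha_{\rm restart}(k,\delta)$ be the infimum of $\sup_I \mathrm{cost}_I(\Pi)/L_I$ over these algorithms $\Pi$ in the respective model.

A restart algorithm can be simulated in the resume model by idling while lost work is repeated, so $\alpha_{\rm resume}\le\alpha_{\rm restart}$. The setting of [13] is $k=1$ and $\delta=0$.

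Our algorithms have an option that WSEPT does not use, and one might prefer to compare them with the optimal preemptive policy. Against that benchmark, however, no fixed number of samples improves on Round Robin.

**Example 2.2.** Take unit weights. Let $P_j=\eta+\xi_j$ with probability $p$, and $P_j=\eta$ otherwise. The numbers $\xi_j$ are part of the instance, and are drawn independently from the exponential distribution with mean $1$.

A preemptive policy that knows the $\xi_j$ can run each job for time $\eta$ and then use Smith's rule. Its average cost is at most $n^2\eta+np+(np)^2/4$. Now consider the long jobs all of whose samples are short. Their expected number is $np(1-p)^k$. For an algorithm that sees only samples, memorylessness implies that the $i$-th completion among them takes expected time at least $i$. Its average cost is therefore at least $(np)^2(1-p)^{2k}/2$. The ratio of these bounds tends to $2$ as $\eta\to0$, $n\to\infty$ and $p\to0$, in this order.

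We therefore keep the benchmark $L_I$ and ask:

$$\boxed{\text{How close to }L_I\text{ can one get with }k\text{ samples and interruption probability }\delta\,?}$$

**Theorem 2.3.** *Let $k\ge1$ and $0\le\delta\le1$. If $\delta<1/(k+1)$, then $\alpha_{\rm resume}(k,\delta)=\alpha_{\rm restart}(k,\delta)=\infty$. Otherwise,*

$$\alpha_{\rm resume}(k,\delta)=1+\Theta\Big(\frac1{\sqrt k}+\frac1{k\delta}\Big),\qquad \alpha_{\rm restart}(k,\delta)=1+\Theta\Big(\frac1{\log(2+k\delta)}\Big).$$

Section 4 proves the threshold, and Section 5 proves the two rates.

## 3 Ranks and Calibration

In all upper bounds we measure work on job $j$ in units of $w_j$. So the job has size $X_j$, and its samples are divided by $w_j$ too. We describe algorithms by rank functions, as is common in queueing theory [16].

**Definition 3.1.** A *rank rule* maps the samples of one job, together with private coin flips, to a non-decreasing, left-continuous, piecewise linear function $\rho:(0,\infty)\to(0,\infty)$. The job has rank $\rho(a)$ when it has received work $a$. In the restart model, the rule also fixes timeouts for the successive attempts, $a$ includes lost work, and $\rho$ is constant during each attempt.

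The resulting algorithm applies the rule to each job independently and executes all work in order of increasing rank, with ties broken by job index. Jobs with continuously increasing ranks share the machine so that their ranks stay equal. A stretch of constant rank is executed in one piece.

For a single job, let $Y$ be the total work it receives, let $R=\rho(Y)$ be its final rank, and let $A(r)$ be the work it receives at ranks at most $r$. The left limit $A(r-)$ is the work at ranks below $r$. These quantities are independent across jobs. The usual decomposition into pairwise delays [11] gives

$$\mathrm{cost}_I\le\sum_jw_j^2\,\mathbb E[Y_j]+\sum_{i<j}w_iw_jD_{ij},\qquad D_{ij}:=\mathbb E\big[A_i(R_j)+A_j(R_i-)\big].\tag{2}$$

We write $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\mathbf 1_{\mathcal E}]$.

**Definition 3.2.** A rank rule is *$\varepsilon$-calibrated* if, for every size distribution with mean $\mu$ and every $r\ge0$,

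$$\mathbb E[A(r)]\le r\,\mathbb P[R\le r]+\varepsilon r,\tag{C1}$$

$$\mathbb E[A(r)]+\mathbb E[R;R>r]\le(1+\varepsilon)\mu.\tag{C2}$$

One can think of a rank as a price per completion, as in Weber's interpretation of the Gittins index [20]. Then (C1) says that ranks are not too low, and (C2) says that they are not too high. WSEPT uses $\rho\equiv\mu$ and satisfies both inequalities with $\varepsilon=0$.

**Lemma 3.3.** *An $\varepsilon$-calibrated rank rule has $\mathrm{cost}_I\le(1+\varepsilon)^2L_I$ on every instance $I$.*

*Proof.* Taking $r\to\infty$ and $r=0$ in (C2) shows that $\mathbb E[Y]$ and $\mathbb E[R]$ are at most $(1+\varepsilon)\mu$. By taking left limits, both conditions also hold with $A(r-)$ and the events $R<r$ and $R\ge r$, respectively.

Let $i<j$. By independence, we may apply (C2) to job $i$ with $r=R_j$, and the left-limit version of (C1) to job $j$ with $r=R_i$. This gives

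$$\mathbb E[A_i(R_j)]\le(1+\varepsilon)\mu_i-\mathbb E[R_i;R_i>R_j],\qquad \mathbb E[A_j(R_i-)]\le\mathbb E[R_i;R_j<R_i]+\varepsilon\,\mathbb E[R_i].$$

Adding the two yields $D_{ij}\le(1+\varepsilon)^2\mu_i$. In the same way, (C1) for job $i$ and the left-limit version of (C2) for job $j$ yield $D_{ij}\le(1+\varepsilon)^2\mu_j$. Now compare (2) with (1). ∎

## 4 The Threshold for Bounded Performance

A job exceeds all of its samples with probability at most $1/(k+1)$. We first show that it is enough to interrupt only such jobs.

**Theorem 4.1.** *For all $k\ge1$, we have $\alpha_{\rm restart}(k,\frac1{k+1})\le12$.*

*Proof.* Let $T$ be the sum of the samples $S_1,\dots,S_k$ of a job. Use timeouts $T,2T,4T,\dots$, and let the rank of each attempt be its timeout. The job is interrupted only if $X>T$, which has probability at most $1/(k+1)$. Summing geometric series gives $A(r)\le3\min\{X,r\}\mathbf 1_{T\le r}$ and $Y\le3X$. Also $R\le T+2X$, so $\mathbb E[R]\le(k+2)\mu$.

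Let $Z_0=\min\{X,r\}$, $Z_\ell=\min\{S_\ell,r\}$ and $Z=Z_0+\dots+Z_k$. If $T\le r$, then $Z\le2r$. By symmetry,

$$\mathbb E[A(r)]\le3\,\mathbb E[Z_0;Z\le2r]=\frac3{k+1}\,\mathbb E[Z;Z\le2r]\le\frac{6r}{k+1}.$$

Hence $D_{ij}\le3\mu_i+\frac{6(k+2)}{k+1}\mu_i\le12\mu_i$, and likewise $D_{ij}\le12\mu_j$. The claim follows from (1) and (2). ∎

No smaller probability suffices. The following proof hides one job among many others, at many scales simultaneously.

**Theorem 4.2.** *If $\delta<1/(k+1)$, then $\alpha_{\rm resume}(k,\delta)=\infty$, even for unit weights.*

*Proof.* Consider an algorithm with guarantee $\alpha<\infty$ that interrupts each job with probability at most $\delta$. Fix integers $K,N\ge2$. Let $n_K=1$, let $n_t=Nn_{t+1}^2$ for $1\le t<K$, and let $x_t=n_t^{-2}$. Then $x_1<\dots<x_K$ and $n_tx_{t+1}=N$.

The instance has $n_t$ jobs of type $t$, with unit weights and processing times uniform on $\{x_1,\dots,x_t\}$. Job indices are assigned uniformly at random. Sequencing by increasing type shows that $L_I\le\sum_t n_tx_t\cdot2n_t=2K$. Call the job of type $K$ *special*.

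For $t<K$, let $\mathcal E_t$ be the event that all samples of the special job are at most $x_t$. Let $Z_t$ count the jobs of type $t$ that start no earlier than the special job. We claim that

$$\mathbb P\big[Z_t<n_t/\sqrt N\mid\mathcal E_t\big]\le2/\sqrt N.\tag{3}$$

Indeed, $Z_t$ does not depend on the actual processing time of the special job, so for this claim we may draw that time from type $t$. Given $\mathcal E_t$, its samples are independent draws from type $t$ as well. Since indices are random, the special job is then exchangeable with the $n_t$ jobs of type $t$. Of these $n_t+1$ jobs, at most $\lceil z\rceil$ have fewer than $z$ of the others starting no earlier than themselves. Taking $z=n_t/\sqrt N\ge1$ gives (3).

Suppose now that the special job takes longer than its largest sample, say $x_t$. Then $t<K$, the event $\mathcal E_t$ holds, and the job takes time at least $x_{t+1}$. If it is not interrupted and $Z_t\ge n_t/\sqrt N$, the schedule costs at least $Z_tx_{t+1}\ge\sqrt N$. By Markov's inequality, such a cost has probability at most $2K\alpha/\sqrt N$. Summing (3) over $t$, we obtain

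$$\delta\ \ge\ \mathbb P[\text{special job exceeds its samples}]-\frac{2K(1+\alpha)}{\sqrt N}\ =\ \frac1K\sum_{t=1}^{K-1}\Big(\frac tK\Big)^k-\frac{2K(1+\alpha)}{\sqrt N}.$$

Letting $N\to\infty$ and then $K\to\infty$ gives $\delta\ge1/(k+1)$. ∎

## 5 Tight Bounds for Arbitrary Input Distributions

Throughout this section, $\delta\ge1/(k+1)$. Both upper bounds follow from Lemma 3.3. Both lower bounds use only two jobs.

### 5.1 What the Samples Reveal

Fix a job of size $X$ with mean $\mu$. Let $G(a)=\mathbb P[X>a]$ and $M(b)=\mathbb E[\min\{X,b\}]=\int_0^bG$. As in trimmed mean estimation [7], we use one half of the samples to choose a truncation point and the other half to estimate a truncated mean. Each half has $h=\lfloor k/2\rfloor$ samples.

Let $m$ be an integer with $3\le m\le\sqrt h$, and put $\theta=m/h\le1/m$. From the first half, let $\hat G(a)$ be the fraction of samples larger than $a$, let $q$ be the $m$-th largest sample, and let $\nu=\int_0^q\hat G$. For the analysis, let $\Lambda\ge1$ be the smallest number such that

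$$\hat G(a)/\Lambda\le G(a)\le\Lambda\hat G(a)\quad\text{for all }0\le a<q,\qquad\text{and}\qquad G(q)\le\Lambda\theta.$$

As $\hat G\ge\theta$ on $[0,q)$, we have

$$\theta q\le\nu,\qquad \nu/\Lambda\le M(q)\le\Lambda\nu,\qquad \nu\le\Lambda\mu.\tag{4}$$

The next lemma is a standard type of estimate for order statistics. Its proof is in the appendix.

**Lemma 5.1.** *For every size distribution, $\mathbb E[(\Lambda-1)^2]=O(1/m)$ with an absolute constant. In particular, $\mathbb E[\Lambda;\Lambda>2]=O(1/m)$, and $\mathbb E[\Lambda]\le c_0$ for an absolute constant $c_0$.*

Both algorithms use

$$m=\big\lfloor\min\{\sqrt h,\ \delta h/(2c_0)\}\big\rfloor,$$

so that $\mathbb E[2\Lambda\theta]\le\delta$. If $m<16$, then $k\delta=O(1)$, and Theorem 4.1 already gives both upper bounds of Theorem 2.3. We therefore assume $m\ge16$ in the upper bound proofs. Then $1/m=O(1/\sqrt k+1/(k\delta))$ and $1/\log m=O(1/\log(2+k\delta))$.

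### 5.2 Jobs That Can Be Resumed

The natural estimate of $M(q)$ can have a relative error of order $1/\sqrt m$, while we aim for $1/m$. However, a large variance implies that at some point the job has a large expected remaining size. Occasionally interrupting it at that point saves enough work to absorb the error. Define

$$H=\max_{0\le a<q}\frac1{\hat G(a)}\int_a^q\hat G,$$

and let $b$ be a maximizer. One can be found among $0$ and the sample values.

**Definition 5.2.** Rule RESUME sets $\tau=b$ with probability $\pi=\theta/\hat G(b)\le 1$, and $\tau=q$ otherwise. Let $\bar Z$ be the average of $\min\{S,q\}$ over the samples $S$ of the second half. Let $r_0$ be the point of $[\nu/2,2\nu]$ nearest to $\bar Z-\theta H/4$. The rank is

$$\rho(a)=\begin{cases}r_0&\text{if }a\le\tau,\\ 4\max\{\nu,\theta a\}&\text{if }a>\tau.\end{cases}$$

**Theorem 5.3.** *RESUME interrupts each job with probability at most $\delta$ and is $O(1/m)$-calibrated. Hence $\alpha_{\rm resume}(k,\delta)\le1+O(1/\sqrt k+1/(k\delta))$.*

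*Proof.* Write $\mathbb E'$ and $\mathbb P'$ for expectation and probability with all samples held fixed. A job is interrupted only if $X>\tau$, and

$$\mathbb P'[X>\tau]\le G(q)+\pi G(b)\le2\Lambda\theta.\tag{5}$$

This proves the first claim.

*The estimation error.* The expected work at rank $r_0$ is $W:=\mathbb E'[\min\{X,\tau\}]=M(q)-\pi\int_b^qG$. Let $\Delta$ be the distance from $r_0$ to the interval $[W,M(q)]$. Then $W\le r_0+\Delta$ and $r_0\le\mu+\Delta$. We claim that

$$\mathbb E[\Delta/\nu;\ \Lambda\le2]\le4/m.\tag{6}$$

Fix a first half with $\Lambda\le2$, and put $g=\theta H/4$. Since $\pi\int_b^qG\ge\theta H/2=2g$, the interval $[W,M(q)]$ contains $[M(q)-2g,M(q)]$. By (4), $M(q)\in[\nu/2,2\nu]$. So passing from $\bar Z-g$ to $r_0$ is a move towards $M(q)$ that does not go beyond it. It follows that

$$\Delta\le\big(|\bar Z-M(q)|-g\big)^+\le\frac{(\bar Z-M(q))^2}{4g}.$$

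The average $\bar Z$ has mean $M(q)$, and

$$h\operatorname{Var}(\bar Z)\le\mathbb E'[\min\{X,q\}^2]=2\int_0^q\!\!\int_a^qG(s)\,ds\,da\le4\int_0^qH\hat G(a)\,da=4H\nu.$$

Hence $\Delta$ has conditional expectation at most $4H\nu/(4gh)=4\nu/m$, which proves (6).

*Condition (C1).* If $r<r_0$, then $A(r)=0$. If $r_0\le r<4\nu$, then $\mathbb E'[A(r)]=W$. Using $r\ge\nu/2$, this is at most $r+\Delta\le(1+2\Delta/\nu)r$, and also at most $M(q)\le2\Lambda r$. If $r\ge4\nu$, then $r/(4\theta)\ge q$ by (4), and

$$\mathbb E'[A(r)]=M\Big(\frac r{4\theta}\Big)\le M(q)+G(q)\frac r{4\theta}\le\Lambda\nu+\frac{\Lambda r}4\le\frac{\Lambda r}2.$$

For $r\ge r_0$, the event $R>r$ implies $X>\tau$, so its probability is bounded by (5). Altogether, for every $r$,

$$\mathbb E'[A(r)]-r\,\mathbb P'[R\le r]\le\begin{cases}(4\theta+2\Delta/\nu)\,r&\text{if }\Lambda\le2,\\ 2\Lambda r&\text{if }\Lambda>2.\end{cases}$$

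*Condition (C2).* We have $R\le r_0\mathbf 1_{X\le\tau}+4\nu\mathbf 1_{X>\tau}+4\theta X$. If $r<r_0$, then $A(r)=0$ and the first of these three terms is at most $\mu+\Delta$. If $r\ge r_0$, then $\mathbb E'[A(r)]\le\mu$ and the first term vanishes on the event $R>r$. For $\Lambda\le2$, the other two terms have expectation at most $16\theta\nu+4\theta\mu$, and $\nu\le2\mu$. For $\Lambda>2$, we simply use $A(r)\le X$, $R\le4\nu+4\theta X$ and $\nu\le\Lambda\mu$. So for every $r$,

$$\mathbb E'[A(r)]+\mathbb E'[R;R>r]\le\begin{cases}(1+36\theta+2\Delta/\nu)\,\mu&\text{if }\Lambda\le2,\\ 9\Lambda\mu&\text{if }\Lambda>2.\end{cases}$$

Now take expectations over the samples. By (6), Lemma 5.1 and $\theta\le1/m$, both conditions hold with $\varepsilon=O(1/m)$. ∎

Both terms of the bound are necessary.

**Theorem 5.4.** *We have $\alpha_{\rm resume}(k,\delta)\ge1+\Omega(1/\sqrt k+1/(k\delta))$.*

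*Proof.* Let $s>0$, $0<p\le1/4$ and $\eta=\frac14\sqrt{p/k}$. Take two jobs of unit weight with processing times in $\{s,s+1\}$. One job takes the larger value with probability $p$, the other with probability $p+\eta$, and a fair coin decides which is which. In both cases

$$L_I=\mathbb E[P_1+P_2]+s+p=3(s+p)+\eta.$$

The Kullback–Leibler divergence between the two joint laws of the samples is at most $2k\eta^2/(p(1-p))\le1/6$. By Pinsker's inequality, their total variation distance is below $1/2$.

Let $J$ be the job that first receives $s$ units of processing, with ties broken by index. It is determined by the samples and the algorithm's coin flips. So it is the job with the larger mean with probability at least $1/4$, and $\mathbb E[P_J]\ge s+p+\eta/4$. Let $C$ be the earlier of the two completion times. The later one is at least $P_1+P_2$. On average over the two instances, therefore,

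$$\mathrm{cost}_I-L_I\ge\mathbb E[C]-s-p\ge\eta/4-\mathbb E[P_J-C].\tag{7}$$

First take $s=1$ and $p=1/4$. Then $C\ge P_J$, because the other job cannot complete before both jobs have received one unit. Since $L_I\le4$, (7) gives a ratio of at least $1+1/(128\sqrt k)$. This proves the theorem if $\delta>1/(128\sqrt k)$.

Otherwise take $s=p=4096k\delta^2\le1/4$. Then $\eta=16\delta\le p$, as $k\delta\ge1/2$. If $J$ is not interrupted, then $C\ge P_J$, and in any case $C\ge P_J-1$. Thus $\mathbb E[P_J-C]\le2\delta$, and the right side of (7) is at least $2\delta$. Since $L_I\le7p$, the ratio is $1+\Omega(1/(k\delta))$. ∎

### 5.3 Jobs That Must Be Restarted

Now each interruption destroys work. We limit the loss by geometric timeouts with a random offset, as in [5], but with a large base and a starting point chosen from the samples.

**Definition 5.5.** Rule RESTART puts $\beta=m^{1/4}\ge2$, draws $U$ uniformly from $[0,1)$, and uses the timeouts $\tau_i=\beta^{i+U}q$ for $i=0,1,\dots$. Let $\bar Z$ be the average of $\min\{S,\tau_0\}$ over the samples $S$ of the second half. Let $r_0$ be the point of $[\nu/2,2\beta\nu]$ nearest to $\bar Z$. Attempt $0$ has rank $r_0$, and attempt $i\ge1$ has rank $\max\{r_0,\tau_i/\beta^2\}$.

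**Theorem 5.6.** *RESTART interrupts each job with probability at most $\delta$ and is $O(1/\log m)$-calibrated. Hence $\alpha_{\rm restart}(k,\delta)\le1+O(1/\log(2+k\delta))$.*

*Proof.* An interruption requires $X>q$, which has probability at most $\mathbb E[\Lambda\theta]\le\delta$. The lost work is $\sum_i\tau_i\mathbf 1_{\tau_i<X}$. Its average over $U$ is $\int_0^\infty\beta^uq\,\mathbf 1_{\beta^uq<X}\,du\le X/\ln\beta$, so

$$\mathbb E[Y]\le(1+1/\ln\beta)\,\mu.\tag{8}$$

In this proof, $\mathbb E'$ and $\mathbb P'$ hold both the samples and $U$ fixed.

*The estimation error.* Let $\Delta=|r_0-M(\tau_0)|$. By (4) and concavity of $M$, we have $\nu/\Lambda\le M(\tau_0)\le\beta\Lambda\nu$. Fix $U$ and a first half with $\Lambda\le2$. Then $\Delta\le|\bar Z-M(\tau_0)|$. The average $\bar Z$ has mean $M(\tau_0)$ and variance at most

$$\frac{\tau_0M(\tau_0)}h\le\frac{2\beta^2q\nu}h\le\frac{2\beta^2\nu^2}m=\frac{2\nu^2}{\beta^2}.$$

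Therefore

$$\mathbb E[\Delta/\nu;\ \Lambda\le2]\le\sqrt2/\beta.\tag{9}$$

*Condition (C1).* If $r<r_0$, then $A(r)=0$, so let $r\ge r_0\ge\nu/2$. The attempts $i\ge1$ of rank at most $r$ have total length at most $2\beta^2r$, and they take place only if $X>q$. As $\theta\le\beta^{-4}$,

$$\mathbb E'[A(r)]\le M(\tau_0)+2\Lambda r/\beta^2\qquad\text{and}\qquad\mathbb P'[R>r]\le\Lambda\theta.$$

Here $M(\tau_0)$ is at most $r+\Delta$, and also at most $2\beta\Lambda r$. So for every $r$,

$$\mathbb E'[A(r)]-r\,\mathbb P'[R\le r]\le\begin{cases}(2\theta+4/\beta^2+2\Delta/\nu)\,r&\text{if }\Lambda\le2,\\ 3\beta\Lambda r&\text{if }\Lambda>2.\end{cases}$$

By (9) and Lemma 5.1, the expectation of the right side is $O(r/\beta)$.

*Condition (C2).* If the job completes in attempt $i\ge1$, then $\tau_i<\beta X$. Hence $R=r_0$ or $R\le X/\beta$. Distinguishing between $r<r_0$ and $r\ge r_0$, we obtain

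$$\mathbb E'[A(r)]+\mathbb E'[R;R>r]\le\max\{r_0,\mathbb E'[Y]\}+\mu/\beta\le\mathbb E'[Y]+(r_0-\mu)^++\mu/\beta,$$

where the last step uses $\mathbb E'[Y]\ge\mu$. If $\Lambda\le2$, then $(r_0-\mu)^+\le\Delta\le2\mu\Delta/\nu$. In any case, $r_0\le2\beta\Lambda\mu$. By (8), (9) and Lemma 5.1, the expectation of the right side is at most $(1+1/\ln\beta+O(1/\beta))\mu$. ∎

The slow rate is inherent. A job's mean can be spread evenly over logarithmically many scales that the samples do see. Killing the job at any of these scales is costly. Not killing it is costly too, if there is further mass that the samples miss.

**Theorem 5.7.** *We have $\alpha_{\rm restart}(k,\delta)\ge1+\Omega(1/\log(2+k\delta))$.*

*Proof.* Let $p=\min\{1,8\delta\}$, $B=64k$ and $t=1/(4+2\ln(pB))$. Since $64\le pB\le512k\delta$, we have $t<1/12$ and $t=\Omega(1/\log(2+k\delta))$.

Job 2 has weight $t/2$ and deterministic processing time $t$. Job 1 has weight $1$. In instance $I_0$, its processing time has the survival function

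$$G_0(x)=\begin{cases}1&\text{if }x<t,\\ \min\{p,t/x\}&\text{if }t\le x<B,\\ 0&\text{if }x\ge B.\end{cases}$$

Its mean is at most $2t+t\ln(pB/t)=\frac12+t\ln(1/t)<1$. In instance $I_1$, job 1 takes time $B$ with probability $1/(4k)$, and is otherwise distributed as in $I_0$. Its mean then lies in $[16,17]$. The laws of the samples in $I_0$ and $I_1$ have total variation distance at most $1/4$.

Fix the samples and the algorithm's coin flips, and consider the run with $P_1=B$. If job 1 completes first in this run, put $c=B$. Otherwise, let $c<B$ be the length of the longest attempt on job 1 before job 2 completes, or $c=0$ if there is none. So $c$ is independent of the actual value of $P_1$.

Call $\sum_jw_jC_j-P_1-t^2/2$ the *excess* of a schedule. If $P_1\le c$, job 1 completes first and the excess is at least $tP_1/2$. If $P_1>c$, then $C_1\ge c+t+P_1$ and the excess is at least $c+t$. The expected excess of WSEPT is $\min\{t\,\mathbb E[P_1]/2,\ t\}$. Let $z$ be the probability of $c<B$ in $I_0$.

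Suppose $z\ge1/2$, and consider $I_0$, where WSEPT has expected excess $t\,\mathbb E[P_1]/2\le t/2$. We condition on $c$.

- If $c=B$, the algorithm's expected excess is at least that of WSEPT.
- If $c<t$ or $t/p\le c<B$, it is at least $(c+t)G_0(c)\ge t$.
- The case $t\le c<t/p$ can occur only if $p=8\delta$. Job 1 is then interrupted with conditional probability $p$, so this case has probability at most $1/8$. The excess is non-negative.

Hence $\mathrm{cost}_{I_0}-L_{I_0}\ge\frac t2(z-\frac18)-\frac t2\cdot\frac18\ge t/8$, while $L_{I_0}\le2$.

Suppose $z<1/2$. Then $c=B$ has probability at least $1/4$ in $I_1$. The algorithm's expected excess there is at least $\frac14\cdot\frac t2\cdot16=2t$, and that of WSEPT is $t$. Hence $\mathrm{cost}_{I_1}-L_{I_1}\ge t$, while $L_{I_1}\le18$.

In both cases, the ratio is at least $1+t/18$. ∎

This completes the proof of Theorem 2.3.

## 6 A Single Sample Beats Round Robin

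We return to $k=1$ and consider the rank $\rho(a)=\max\{S,a\}$ in the resume model, where $S$ is the sample. Jobs are started in the order used in [13], and a job that outlasts its sample is ranked by the work it has received. This is a continuous relative of the multi-level feedback rule with predictions in [2]. On deterministic instances it coincides with Smith's rule.

Here we do not compare each pair of jobs with WSEPT separately. Instead, we fix an amount $a$ of received work and compare all pairs together.

**Theorem 6.1.** *The rank rule $\rho(a)=\max\{S,a\}$ has $\mathrm{cost}_I\le\frac{11}6L_I$ on every instance. Hence $\alpha_{\rm resume}(1,\frac12)\le\frac{11}6$.*

*Proof.* A job is interrupted only if $X>S$, which has probability at most $1/2$. Let $F_j$ be the distribution function of $X_j$, and let $p_j(a)=1-F_j(a)$. The final rank $R_j=\max\{S_j,X_j\}$ has distribution function $F_j^2$. For $i<j$, we have $D_{ij}=\int_0^\infty d_{ij}(a)\,da$, where

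$$d_{ij}(a)=p_i(a)\,\mathbb P[\max\{S_i,a\}\le R_j]+p_j(a)\,\mathbb P[\max\{S_j,a\}<R_i].$$

Fix a value $a$ that is not an atom of any $X_j$, and drop it from the notation.

*One pair.* Write $p=p_i$, $q=p_j$, $u=1-p$ and $v=1-q$. Let $\gamma$ be the monotone curve from $(u,v)$ to $(1,1)$ traced by $(F_i(s),F_j(s))$ for $s\ge a$. Jumps are filled in by moving first horizontally and then vertically, which matches the tie-breaking. Then

$$d_{ij}=p\Big(u(1-v^2)+\int_\gamma(1-y^2)\,dx\Big)+q\Big(v(1-u^2)+\int_\gamma(1-x^2)\,dy\Big).$$

We bound this expression for all monotone curves, so by symmetry we may assume $p\le q$. Integration by parts gives $\int_\gamma(1-x^2)\,dy=q(1-u^2)-\int_\gamma2x(1-y)\,dx$. Thus

$$d_{ij}=pq(4-3p-q+pq)+\int_\gamma(1-y)\big(p(1+y)-2qx\big)\,dx.$$

The integrand is at most $p(1-y)(1+y-2x)\le p(1-x)^2$, so the integral is at most $p^4/3$. Define the symmetric, non-negative function $K(p,q)=\frac16pq\,(22-5p-5q-5pq)$ on $[0,1]^2$. Expanding shows that

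$$\frac p6+K(p,q)-pq(4-3p-q+pq)-\frac{p^4}3=\frac p6\Big((1-q)^2+11pq(1-q)+2p(q-p^2)\Big)\ge0.$$

Therefore

$$d_{ij}\le\tfrac16\min\{p_i,p_j\}+K(p_i,p_j).\tag{10}$$

*All pairs.* Put $V=\sum_jw_j^2p_j$ and $Q=\sum_{i<j}w_iw_j\min\{p_i,p_j\}$. The function $f(s)=\sum_jw_j\mathbf 1_{s<p_j}$ on $[0,1]$ satisfies $\int f^2=V+2Q$. Let

$$f_0=\int_0^1f(s)\,ds=\sum_jw_jp_j,\qquad f_1=\int_0^1(1-2s)f(s)\,ds=\sum_jw_j(p_j-p_j^2).$$

The functions $1$ and $\sqrt3(1-2s)$ are orthonormal, so $f_0^2+3f_1^2\le V+2Q$ by Bessel's inequality. Summing over all ordered pairs, including $i=j$,

$$\sum_{i,j}w_iw_jK(p_i,p_j)=\tfrac16\big(7f_0^2+20f_0f_1-5f_1^2\big)\le\tfrac53\big(f_0^2+3f_1^2\big)\le\tfrac53(V+2Q).$$

The first inequality holds because the form $3f_0^2-20f_0f_1+35f_1^2$ is positive definite. Dropping the non-negative diagonal terms and using (10), we get

$$V+\sum_{i<j}w_iw_jd_{ij}\le V+\tfrac16Q+\tfrac56(V+2Q)=\tfrac{11}6(V+Q).$$

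Now integrate over $a$. By (2), the integral of the left side bounds $\mathrm{cost}_I$. Since $\int p_j\,da=\mu_j$ and $\int\min\{p_i,p_j\}\,da\le\min\{\mu_i,\mu_j\}$, the integral of $V+Q$ is at most $L_I$. ∎

Without samples, no algorithm has a guarantee below $2$, even for deterministic processing times and with unlimited preemption [11]. So a single sample strictly improves the worst case over all distributions considered here.

## 7 Conclusions

The positive results of [13] restrict the input distributions. We have shown that such restrictions can be traded for the right to interrupt a job occasionally. The required interruption probability is exactly $1/(k+1)$, and above it we have determined the loss relative to WSEPT up to constant factors. Whether interrupted work is kept makes an exponential difference in the number of samples.

Several questions remain. We do not know the exact value of $\alpha_{\rm resume}(1,1/2)$, and we do not claim that $11/6$ is tight even for the rule of Section 6. Our model limits the probability that a job is interrupted, but not how often an overrunning job is interrupted afterwards. Finally, our analysis uses the pairwise structure of the single machine problem. It would be interesting to know whether a number of samples independent of $n$ also gives a guarantee of $1+\varepsilon$ with precedence constraints, release dates or parallel machines.

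## A Proof of Lemma 5.1

Generate each sample of the first half as $\min\{a\ge0:G(a)\le u\}$, with $u$ uniform on $(0,1)$. The sample exceeds $a$ exactly if $u<G(a)$. Let $U_1<\dots<U_h$ be these uniform variables in increasing order, and let $U_{h+1}=1$. If $h\hat G(a)=i\ge1$, then $U_i<G(a)\le U_{i+1}$. For $a<q$ we have $i\ge m$. Fewer than $m$ samples exceed $q$, so $G(q)\le U_m$.

For $m\le i\le h+1$, put

$$V_i=\frac{(h+1)U_i}i,\qquad V_i'=\frac{i-1}{hU_i}.$$

For $a<q$ and $i=h\hat G(a)$, the inequalities above give $G(a)/\hat G(a)\le\frac{i+1}iV_{i+1}$ and $\hat G(a)/G(a)\le\frac i{i-1}V_i'$. Also $G(q)/\theta\le V_m$, and $V_{h+1}=V'_{h+1}=1$. Hence

$$\Lambda\le\frac m{m-1}\max_{m\le i\le h+1}\max\{V_i,V_i'\}.$$

Given $U_{i+1},\dots,U_{h+1}$, the ratio $U_i/U_{i+1}$ is distributed as the maximum of $i$ independent uniform variables. It has mean $i/(i+1)$, and its reciprocal has mean $i/(i-1)$. So $V_i$ and $V_i'$ are martingales with mean $1$ as $i$ decreases from $h+1$ to $m$.

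The variable $U_m$ has the distribution $\mathrm{Beta}(m,h+1-m)$, which gives

$$\mathbb E[V_m^2]=\frac{(m+1)(h+1)}{m(h+2)}\le1+\frac1m,\qquad \mathbb E[V_m'^2]=\frac{(m-1)(h-1)}{(m-2)h}\le1+\frac1{m-2}.$$

By Doob's $L^2$ maximal inequality, both $\max_i(V_i-1)^2$ and $\max_i(V_i'-1)^2$ have expectation at most $4/(m-2)$. Thus $\mathbb E[(\Lambda-1)^2]=O(1/m)$. The remaining claims follow from $\Lambda\le2(\Lambda-1)^2$ for $\Lambda\ge2$, and from $\mathbb E[\Lambda]\le2+\mathbb E[\Lambda;\Lambda>2]$. ∎
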